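# Jensen's inequality for the median in all norms simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a random variable $X$ in $\mathbb R^d$, $d\ge2$, the Tukey median $m$ need not satisfy $f(m)\le \operatorname{Med} f(X)$, even if $f$ is the distance from a point in some norm. We ask how many points must be chosen so that, for every norm and every centre, one of them satisfies this inequality up to a factor $\lambda$. For each fixed $\lambda>1$ the worst-case answer is $\exp(\Theta(\sqrt d))$. It is attained, for every distribution, by averages of about $\sqrt d$ observations. For $\lambda=1+\delta\le2$, $\exp(O(\sqrt d\log(2d/\delta)))$ points suffice. For $\lambda\ge2$ the exponent is $\sqrt d/\lambda$, up to a factor $O(\sqrt{\log\lambda})$ and an additive term $O(\log d)$. The results extend to all quantiles below the median. For $\lambda=1$ we prove only the lower bound.

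*Key words:* Jensen's inequality; Multivariate median; Robustness; Tukey depth; Weak $\varepsilon$-net

## 1 Introduction

Jensen's inequality provides one point, the expectation, that works for all convex functions at once. A robust counterpart would be a small set $M\subset\mathbb R^d$, depending only on the distribution $P$ of $X$, such that

$$\min_{y\in M}f(y)\le \operatorname{Med}f(X)\tag{1}$$

for all convex $f$. Here $\operatorname{Med}$ is the smallest median. On the line, the set of medians has this property (Merkle, 2005). Kwiecien and Gather (2007, Theorem 3.1) state (1) for the set of Tukey medians in every dimension. That statement is false: in Example 3.1 the left side is positive and the right side is zero. A Tukey median of depth $\alpha$ satisfies the inequality with a quantile of order $1-\alpha$ in place of the median (Baljozović and Merkle, 2007), but $\alpha$ can be as small as $1/(d+1)$.

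To keep the median, we must allow several points. A finite set satisfying (1) for all convex $f$ is a weak $1/2$-net for convex sets. Such nets exist (Alon et al., 1992), but the published bounds known to us are at least exponential in $d$. Matoušek (2002) showed that weak $1/50$-nets may need $e^{c\sqrt d}$ points.

We study the inequality for the basic loss functions of location estimation, with a multiplicative tolerance:

$$\min_{y\in M}\|y-\theta\|\le\lambda\operatorname{Med}\|X-\theta\|\qquad\text{for all norms }\|\cdot\|\text{ and all }\theta\in\mathbb R^d.\tag{2}$$

This requirement is affine invariant and involves no moments. We prove that, for each fixed $\lambda>1$, the logarithm of the worst-case size of $M$ has exact order $\sqrt d$. Our sets also meet a small enlargement of every convex set of probability at least $1/2$. This gives approximate versions of (1) for other convex functions.

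The closest earlier results are the following.

- For one norm given in advance, and a quantile of order above $1/2$, a single point achieves a constant factor (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).
- Adiprasito et al. (2020) construct approximate weak nets from averages, with an additive error proportional to the Euclidean diameter of the support. No dimension-free result of that kind holds in spaces of trivial type (Ivanov and Kadets, 2026).
- For all norms at once, one can approximate the unit ball by a polytope (Barvinok, 2014) and apply the $\varepsilon$-net theorem (Haussler and Welzl, 1987). For $\lambda\ge2$ this gives the exponent $O(d\lambda^{-2}\log\lambda+\log d)$.

Our exponent has the square root of this leading term.

Section 2 develops the tools, chiefly a rank estimate for several observations at once. Section 3 gives the upper and lower bounds and some examples. Section 4 describes what remains open.

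## 2 Notation and preliminaries

Throughout, $d\ge2$, $D=d+1$, $0<\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon)$. Logarithms are natural. The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$. For a real random variable $Z$, let

$$Q_\varepsilon(Z)=\min\{t:\Pr(Z\le t)\ge\varepsilon\},$$

so that $Q_{1/2}=\operatorname{Med}$. Let $\mathcal A$ be the $D$-dimensional space of affine functions on $\mathbb R^d$.

**Definition 2.1** *For $K\subset\mathbb R^d$ and $\lambda\ge1$, put*

$$K^\lambda=\{y:\ |h(y)|\le\lambda\text{ for all }h\in\mathcal A\text{ with }|h|\le1\text{ on }K\}.$$

*A finite set $M$ is a $(\lambda,\varepsilon)$-Jensen set for $P$ if it meets $K^\lambda$ for every closed convex $K$ with $P(K)\ge\varepsilon$. Let $N(d,\lambda,\varepsilon)$ be the least number such that every distribution on $\mathbb R^d$ has a $(\lambda,\varepsilon)$-Jensen set of at most that size. Define $N_0(d,\lambda,\varepsilon)$ in the same way for the requirement*

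$$\min_{y\in M}\|y-\theta\|\le\lambda\,Q_\varepsilon(\|X-\theta\|)\qquad\text{for all norms and all }\theta.\tag{3}$$

**Lemma 2.1**

*a) A $(\lambda,\varepsilon)$-Jensen set satisfies (3), even for seminorms. Hence $N_0\le N$.*

*b) If $K$ is nonempty and convex and $\lambda>1$, then $K^\lambda$ is the closure of*

$$L=\left\{\tfrac{1+\lambda}2\,a+\tfrac{1-\lambda}2\,b:\ a,b\in K\right\}.$$

**Proof.** a) Let $r=Q_\varepsilon(\|X-\theta\|)$ and $K=\{x:\|x-\theta\|\le r\}$. Take $y\in M\cap K^\lambda$. Choose a linear form $u$ with $|u|\le\|\cdot\|$ and $u(y-\theta)=\|y-\theta\|$. For every $r'>r$, the function $u(\cdot-\theta)/r'$ has modulus at most one on $K$. Thus $\|y-\theta\|\le\lambda r'$.

b) Clearly $\bar L\subset K^\lambda$. If $y\notin\bar L$, some linear form $u$ satisfies $u(y)>\sup_Lu$. Since $\lambda>1$, the set $u(K)$ is bounded. Write its closure as $[c-r,c+r]$. Then $\sup_Lu=c+\lambda r$. For $r'$ slightly larger than $r$, the function $(u-c)/r'$ shows that $y\notin K^\lambda$. □

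We shall construct points that remain in the enlargement when a small part of the mass is discarded.

**Definition 2.2** *For a finitely supported distribution $\nu$ and an integer $n\ge2$, let*

$$\mathcal A(\nu,n)=\{h\in\mathcal A:\ \nu(|h|>1)\le1/n\}.$$

*A point $y$ is $(\lambda,n)$-central for $\nu$ if $|h(y)|\le\lambda$ for all $h\in\mathcal A(\nu,n)$.*

The set $\mathcal A(\nu,n)$ is closed under multiplication by numbers in $[-1,1]$.

The next lemma turns central points into Jensen sets. Its last step is a cutting argument of the kind used by Har-Peled and Jones (2017) and Moran and Yehudayoff (2017).

**Lemma 2.2** *Let $W\subset\mathbb R^k$ be a finite set of probability vectors. Suppose that for every finitely supported $\nu$, and independent $X_1,\dots,X_k$ with law $\nu$, with probability at least $1/2$ some point $\sum_iw_iX_i$, $w\in W$, is $(\lambda,n)$-central for $\nu$. Then*

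$$\log N(d,\lambda,\varepsilon)\le\log|W|+2k\ell+C\log(dn/\varepsilon).\tag{4}$$

**Proof.** Put $t=\lceil n\log(2/\varepsilon)\rceil$. Let $\mathcal S$ consist of all intersections of at most $t$ sets $\{|h|\le1\}$, $h\in\mathcal A$. Halfspaces have at most $(m+1)^D$ traces on $m$ points, so $\mathcal S$ has at most $(m+1)^{2tD}$ traces.

Let $P_m$ be the empirical distribution of $m$ independent observations from $P$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives

$$\Pr\Big(\sup_{S\in\mathcal S}|P_m(S)-P(S)|>\varepsilon/2\Big)\le8(m+1)^{2tD}e^{-m\varepsilon^2/128}.$$

This is at most $1/4$ for $m=\lceil C(tD/\varepsilon^2)^2\rceil$. Fix a sample for which the supremum is at most $\varepsilon/2$.

Draw

$$T=\left\lceil2(2/\varepsilon)^k\big(2tD\log(m+1)+2\big)\right\rceil$$

independent $k$-tuples from $P_m$. Let $M$ contain their weighted averages for all $w\in W$. Then $\log|M|$ is bounded by the right side of (4).

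Consider $S\in\mathcal S$ with $P_m(S)\ge\varepsilon/2$. A tuple lies in $S^k$ with probability at least $(\varepsilon/2)^k$. Given this event, its entries are independent with law $P_m(\cdot\mid S)$. So $M$ lacks a central point for this law with probability at most $\exp(-T(\varepsilon/2)^k/2)$. By a union bound over the traces, with probability at least $1-e^{-2}$ the set $M$ contains a central point for every such $S$. Fix such an $M$.

Suppose that $P(K)\ge\varepsilon$ and $M\cap K^\lambda=\emptyset$. Starting from $S_0=\mathbb R^d$, we construct sets $S_j\supset K$, $j\le t$, each an intersection of $j$ sets $\{|h|\le1\}$. Each of them has $P_m(S_j)\ge\varepsilon/2$.

Given $S_j$, take $y\in M$ central for $P_m(\cdot\mid S_j)$. As $y\notin K^\lambda$, some $h\in\mathcal A$ has $|h|\le1$ on $K$ and $|h(y)|>\lambda$. Put $S_{j+1}=S_j\cap\{|h|\le1\}$. Centrality gives

$$P_m(S_{j+1})<(1-1/n)P_m(S_j).$$

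Hence $P_m(S_t)<e^{-t/n}\le\varepsilon/2$, a contradiction. □

We now show that a function in $\mathcal A(\nu,n)$ is unlikely to be large at many observations, even if it is chosen after seeing them. The rank argument builds on the use of Hadamard powers by Alon (2009) and by Latała and Nayar (2020), who treat a single observation. The gain for $j$ observations comes from the fact that a product of $j$ evaluations is a polynomial in the same $D$ coefficients.

**Lemma 2.3** *Let $1<a\le b$, and let $X_1,\dots,X_j$ be independent with finitely supported law $\nu$. Let $\pi(j,a,b)$ be the probability that some $h\in\mathcal A(\nu,n)$ satisfies $a\le|h(X_i)|\le b$ for all $i\le j$. Then*

$$\pi(j,a,b)\le\Big(\frac en\Big)^j\Big(1+\frac{2b}{a-1}\Big)^D.\tag{5}$$

*Moreover, if $p$ is a positive integer with $b^{2p}\le n$, then*

$$\pi(j,a,b)\le\left[2e\left(\frac e{a^2}\Big(1+\frac D{jp}\Big)\right)^p\right]^j.\tag{6}$$

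**Proof.** Write $\pi=\pi(j,a,b)$. For each tuple in the event, fix a witnessing function.

Draw an array $(X_{i,v})_{i\le j,\,v\le n}$ of independent points with law $\nu$. Each $u\in\{1,\dots,n\}^j$ selects the tuple $(X_{i,u_i})_{i\le j}$. Call $u$ *clean* if this tuple belongs to the event and its witness $h_u$ has modulus at most one at the other $j(n-1)$ entries. Those entries are independent of the selected tuple. Therefore

$$\Pr(u\text{ is clean})\ge\pi(1-1/n)^{j(n-1)}\ge\pi e^{-j}.$$

Fix an array whose set $U$ of clean indices satisfies

$$|U|\ge\pi(n/e)^j.\tag{7}$$

For $u\in U$, consider the vector of values of $h_u$ on the array. These vectors lie in a space of dimension at most $D$ and have maximum norm at most $b$. If $u_i\ne u'_i$, then $h_u$ and $h_{u'}$ differ by at least $a-1$ at $X_{i,u_i}$. Comparing volumes gives $|U|\le(1+2b/(a-1))^D$. With (7), this proves (5).

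For (6), define a square matrix by

$$G_{u,u'}=\pm\prod_{i=1}^jh_u(X_{i,u'_i})^p,\qquad u,u'\in U,$$

with one sign for each row, chosen to make the diagonal positive. For fixed $u'$, the product is a homogeneous polynomial of degree $jp$ in the $D$ coefficients of $h_u$. Consequently

$$\operatorname{rank}G\le\binom{D+jp-1}{jp}\le\left(e\Big(1+\frac D{jp}\Big)\right)^{jp}.$$

Every diagonal entry is at least $a^{jp}$. The sum of squares in row $u$ is at most

$$\prod_{i=1}^j\sum_{v=1}^nh_u(X_{i,v})^{2p}\le(b^{2p}+n)^j\le(2n)^j.$$

The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{u,u'}G_{u,u'}^2$ now yields

$$|U|\le\operatorname{rank}(G)\,(2n/a^{2p})^j.$$

Together with (7), this is (6). □

**Lemma 2.4** *Let $B\ge5$, and suppose that*

$$n\ge(2Bk)^{12},\qquad k\log n\ge500\,DB^{-2}\log B.\tag{8}$$

*Let $X_1,\dots,X_k$ be independent with finitely supported law $\nu$. Write $h_1^*\ge\dots\ge h_k^*$ for the ordered values $|h(X_i)|$. With probability at least $0.99$,*

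$$h_i^*\le2B(k/i)^{2/3}\qquad\text{for all }i\le k\text{ and all }h\in\mathcal A(\nu,n).\tag{9}$$

**Proof.** Suppose that $h$ violates (9). Let $J$ maximise $i^{2/3}h_i^*$, and put $j=\lceil J/2\rceil$. The $j$ values $h_i^*$ with $J/2<i\le J$ lie in $[h_J^*,2h_J^*]$. Also,

$$h_J^*>2B(k/J)^{2/3}\ge a_j,\qquad\text{where }a_j=B(k/j)^{2/3}.$$

Thus $(a_j/h_J^*)h$ belongs to $\mathcal A(\nu,n)$ and has modulus in $[a_j,2a_j]$ at $j$ observations. So (9) fails with probability at most

$$\sum_{j=1}^k\binom kj\pi(j,a_j,2a_j).\tag{10}$$

Fix $j$, and put $x=k/j$ and $p=\lfloor\log n/(2\log(2a_j))\rfloor$. By (8), $p\ge6$, and hence $p\ge\log n/(4\log(2a_j))$. Since

$$\log(2a_j)\le(2+\log x)\log B\le6x^{1/6}\log B,$$

the second condition in (8) gives $D/(jp)\le0.048\,B^2x^{7/6}$. It follows that

$$\frac e{a_j^2}\Big(1+\frac D{jp}\Big)\le e(0.04+0.048)x^{-1/6}\le\tfrac14x^{-1/6}.$$

By (6) and $\binom kj\le(ex)^j$, the $j$-th term of (10) is at most

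$$\big(2e^2\,4^{-p}x^{1-p/6}\big)^j\le250^{-j}.$$

These terms sum to less than $0.01$. □

**Remark 2.1** The proof of Lemma 2.2 describes an estimator. It draws a sample, resamples $k$-tuples, and forms their weighted averages. It succeeds with probability greater than $1/2$, simultaneously for all convex sets. The indices and weights do not depend on the data, so the procedure is affine equivariant.

## 3 The main theorem and examples

**Theorem 3.1** *Let $d\ge2$, $0<\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon)$.*

*a) For every $\lambda\ge1$,*

$$\log N_0(d,\lambda,\varepsilon)\ge\max\left\{\frac{\sqrt{d\ell}}{75\lambda},\ \frac\ell2\right\}.$$

*b) For $0<\delta\le1$,*

$$\log N(d,1+\delta,\varepsilon)\le C_\delta\big(\sqrt{d\ell}+\ell\big).$$

*c) For $\lambda\ge2$,*

$$\log N(d,\lambda,\varepsilon)\le C\left(\frac{\sqrt{d\ell\log\lambda}}\lambda+\ell+\log d\right).$$

*d) For $0<\delta\le1$ and $\Lambda=\log(2d/\delta)$,*

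$$\log N(d,1+\delta,\varepsilon)\le C\left(\sqrt{d\Lambda(\Lambda+\ell)}+\ell\right).$$

*In particular, for each fixed $\lambda>1$, both $\log N_0$ and $\log N$ have exact order $\sqrt{d\ell}+\ell$, uniformly in $d$ and $\varepsilon$.*

**Proof.** We begin with the upper bounds. In each case we verify the hypothesis of Lemma 2.2. Let $X_1,\dots,X_k$ be independent with finitely supported law $\nu$, and let $\bar X$ be their average. We use the inequality $\sum_{i\le m}i^{-2/3}\le3m^{1/3}$.

*Proof of b).* Put $\kappa=(\delta/60)^3$, and choose

$$k=\big\lceil\sqrt{d/\ell}\,\big\rceil+\lceil4/\kappa\rceil,\qquad n=\big\lceil e^{A\sqrt{d\ell}}\big\rceil,$$

where $A$ is large in terms of $\delta$. Then $k\log n\ge Ad$, and (8) holds with $B=5$. Let $j=\lfloor\kappa k/2\rfloor$, so that $j\ge\kappa k/4$. Let $R=10(4/\kappa)^{2/3}$.

Suppose that (9) holds and that some $h\in\mathcal A(\nu,n)$ has $h_{2j}^*>1+\delta/2$. Then $h_{j+1}^*,\dots,h_{2j}^*$ lie in $[1+\delta/2,R]$. By (5), this event has probability at most

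$$2^k(e/n)^j(1+4R/\delta)^D,$$

which is at most $1/4$ for large $A$.

So, with probability greater than $1/2$, (9) holds and $h_{2j}^*\le1+\delta/2$ for all $h\in\mathcal A(\nu,n)$. In that case

$$|h(\bar X)|\le1+\frac\delta2+\frac1k\sum_{i\le2j}10(k/i)^{2/3}\le1+\frac\delta2+30\kappa^{1/3}=1+\delta.$$

Thus $\bar X$ is $(1+\delta,n)$-central, and (4) with $|W|=1$ proves b).

*Proof of c).* The number $N$ is non-increasing in $\lambda$. Hence b) covers $2\le\lambda<30$, and the case $\lambda>30d$ follows from the case $\lambda=30d$.

For $30\le\lambda\le30d$, put $B=\lambda/6$ and $V=500\,DB^{-2}\log B$. Choose

$$k=\big\lceil\sqrt{V/\ell}\,\big\rceil,\qquad n=\left\lceil\max\big\{e^{\sqrt{V\ell}},\,(2Bk)^{12}\big\}\right\rceil.$$

Then (8) holds. On the event (9), we have $|h(\bar X)|\le6B=\lambda$ for all $h\in\mathcal A(\nu,n)$. Since $B,k\le Cd$, (4) gives

$$\log N\le C\big(\sqrt{V\ell}+\ell+\log d\big),$$

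as required.

*Proof of d).* For a large absolute constant $A$, choose

$$k=\left\lceil\sqrt{d\Lambda/(\Lambda+\ell)}\,\right\rceil,\qquad n=\left\lceil e^{A\sqrt{d\Lambda(\Lambda+\ell)}}\right\rceil.$$

Then $k\le d$ and $k\log n\ge Ad\Lambda$. Condition (8) holds with $B=5$, and (5) gives $\pi(k,1+\delta/2,10k)\le1/4$. Therefore, with probability greater than $1/2$, every $h\in\mathcal A(\nu,n)$ satisfies

$$\max_i|h(X_i)|\le10k,\qquad\min_i|h(X_i)|<1+\delta/2.\tag{11}$$

Assume this event. Put $n'=(k+1)n$ and

$$Z=\operatorname{conv}\big\{(h(X_1),\dots,h(X_k)):\ h\in\mathcal A(\nu,n')\big\}\subset\mathbb R^k.$$

By Carathéodory's theorem, each point of $Z$ comes from a convex combination of $k+1$ functions in $\mathcal A(\nu,n')$. Such a combination belongs to $\mathcal A(\nu,n)$. By (11), $Z$ lies in $[-10k,10k]^k$ and is disjoint from $(1+\delta/2,\infty)^k$.

Separating $Z$ from this orthant gives a probability vector $w$ with $w\cdot z\le1+\delta/2$ on $Z$. As $Z=-Z$, the same bound holds for $|w\cdot z|$.

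Let $m=\lceil20k^2/\delta\rceil$, and let $W$ be the set of probability vectors with entries in $m^{-1}\mathbb Z$. Some $w'\in W$ has $|w_i'-w_i|\le1/m$ for all $i$. For $z\in Z$,

$$|w'\cdot z|\le1+\delta/2+10k^2/m\le1+\delta.$$

Thus $\sum_iw'_iX_i$ is $(1+\delta,n')$-central. Since $\log|W|\le k\log(m+1)\le Ck\Lambda$, (4) proves d).

*Proof of a).* Write $N_0=N_0(d,\lambda,\varepsilon)$, which we may assume to be finite. If $X$ is uniform on $\lfloor1/\varepsilon\rfloor$ points, then (3) forces $M$ to contain all of them. Hence $N_0\ge\max\{2,\varepsilon^{-1/2}\}$, which gives the bound $\ell/2$.

Put $\Gamma=\log(8N_0/\sqrt\varepsilon)$. Then

$$\max\{1,\ell/2\}\le\Gamma\le5\log N_0.$$

It suffices to show that $\Gamma>\sqrt{(d-1)\ell}/(10\lambda)$. Suppose the contrary, and put

$$s=\lceil4\lambda\Gamma\rceil,\qquad b=\lceil16\lambda\Gamma/\ell\rceil.$$

Then $sb\le90\lambda^2\Gamma^2/\ell\le d-1$.

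We use sparse random vectors, as in the set disjointness bound of Babai et al. (1986). Let $\xi\in\mathbb R^{sb}$ consist of $s$ independent blocks, each uniform on the standard basis of $\mathbb R^b$. Let

$$X=(0,\xi,0)\in\mathbb R\times\mathbb R^{sb}\times\mathbb R^{d-1-sb}.$$

For $x\in\mathbb R^d$, write $x_0$ and $x'$ for its first two components in this decomposition. Let $M$ be any nonempty set of at most $N_0$ points. We show that $M$ violates (3).

For $y\in M$, let $I_y$ be the set of nonzero coordinates of $y'$. Call $y$ *wide* if $|I_y|\ge2s\Gamma/\ell$, and *narrow* otherwise.

Choose $\beta$ with $(1-\beta)^s=\sqrt\varepsilon$. Form $T\subset\{1,\dots,sb\}$ by including each index independently with probability $\beta$. The expectation over $T$ of $\Pr_\xi(\xi|_T=0)$ is $\sqrt\varepsilon$. For a wide $y$, the probability that $T$ misses $I_y$ is at most $e^{-\Gamma}$. Since $N_0e^{-\Gamma}=\sqrt\varepsilon/8$, we can fix a set $T$ that meets $I_y$ for every wide $y$ and satisfies

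$$\Pr(\xi|_T=0)\ge\tfrac78\sqrt\varepsilon.$$

For a narrow $y$, the variable $\sum_{i\in I_y}\xi_i$ is a sum of independent Bernoulli variables, one for each block. Its mean is $|I_y|/b\le s/(8\lambda)$. The exponential Markov inequality gives

$$\Pr\Big(\sum_{i\in I_y}\xi_i>\frac s{2\lambda}\Big)\le\exp\Big(\frac{(e-1)s}{8\lambda}-\frac s{2\lambda}\Big)\le e^{-\Gamma}.$$

Let $E$ be the set of values of $\xi$ that vanish on $T$ and satisfy $\sum_{i\in I_y}\xi_i\le s/(2\lambda)$ for all narrow $y$. Then

$$\Pr(\xi\in E)\ge\tfrac34\sqrt\varepsilon\ge\varepsilon.$$

For each $y\in M$ there is an affine function $h_y$ on $\mathbb R^{sb}$ with $|h_y|\le1$ on $E$ and $|h_y(y')|=2\lambda$:

- If $y$ is wide, take a multiple of a coordinate in $T\cap I_y$.
- If $y$ is narrow and $\sum_iy'_i\ne s$, take a multiple of $\sum_ix'_i-s$.
- If $y$ is narrow and $\sum_iy'_i=s$, take $(2\lambda/s)\sum_{i\in I_y}x'_i$.

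It remains to give these functions a common centre. Write $h_y(x')=u_y\cdot x'+c_y$. For $L>0$, put $\theta=(L,0,0)$ and define the linear form $g_y(z)=u_y\cdot z'-c_yz_0/L$. Then

$$g_y(x-\theta)=h_y(x')-c_yx_0/L.$$

Choose $L$ so large that $|g_y(y-\theta)|>3\lambda/2$ for all $y\in M$. Choose $\eta>0$ so that $\eta\|X-\theta\|_2\le1/2$ almost surely. For the norm

$$\|z\|=\max_{y\in M}|g_y(z)|+\eta\|z\|_2,$$

we have $\|X-\theta\|\le3/2$ whenever $\xi\in E$. Hence $Q_\varepsilon(\|X-\theta\|)\le3/2$, whereas $\|y-\theta\|>3\lambda/2$ for all $y\in M$. So no set of at most $N_0$ points satisfies (3) for this $X$, a contradiction. □

The first example shows that the Tukey median fails (2) for every $\lambda$.

**Example 3.1** *Give mass $0.3$ to each of $(0,0)$, $(1,0)$ and $(0,1)$, and mass $0.1$ to $m=(1/3,1/3)$. Then $m$ is the only Tukey median. For $f(x)=|x_1|$, we have $f(m)=1/3$ and $\operatorname{Med}f(X)=0$.*

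**Proof.** Every closed halfplane containing $m$ contains a vertex of the triangle, so $m$ has depth at least $0.4$. Any other point has a barycentric coordinate $t>1/3$. The halfplane on which that coordinate is at least $t$ has mass at most $0.3$. Finally, $\Pr(f(X)=0)=0.6$. □

Adding a small multiple of the Euclidean norm to $f$ gives norms with an arbitrarily large ratio $f(m)/\operatorname{Med}f(X)$. The line $\{x_1=0\}$ also contradicts Lemma 2.4 of Kwiecien and Gather (2007), on which their proof of (1) rests.

Jensen sets control convex functions other than norms as well.

**Example 3.2** *Let $\delta>0$, and let $M$ be a $(1+\delta,1/2)$-Jensen set. Let $f:\mathbb R^d\to\mathbb R$ be convex, and put $r=\operatorname{Med}f(X)$ and $K=\{f\le r\}$.*

*a) If, in some norm, $f$ is $L$-Lipschitz and $K$ has diameter $\Delta<\infty$, then $\min_Mf\le r+\delta L\Delta/2$.*

*b) If $f$ is a nonnegative polynomial of degree at most $q$, then $\min_Mf\le e^{q\sqrt{2\delta}}\,r$.*

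*In particular, for $q\ge1$ and $0<\eta\le1$, every distribution has a set of at most $\exp(C\sqrt d\log(2dq/\eta))$ points such that $\min_Mf\le e^\eta\operatorname{Med}f(X)$ for all nonnegative convex polynomials of degree at most $q$.*

**Proof.** By Lemma 2.1 b) and continuity, it suffices to bound $f$ at the points $a+\frac\delta2(a-b)$ with $a,b\in K$. Part a) follows at once.

For b), the polynomial $t\mapsto f(\frac{1+t}2a+\frac{1-t}2b)$ has modulus at most $r$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its value at $1+\delta$ is at most

$$r\cosh\big(q\operatorname{arcosh}(1+\delta)\big)\le re^{q\sqrt{2\delta}}.$$

The last assertion follows from Theorem 3.1 d) with $\delta=\eta^2/(2q^2)$. □

The final example shows that the square root in the exponent is lost if only points of the support may be used.

**Example 3.3** *Let $X$ be uniform on the Euclidean unit sphere. If a subset $M$ of the sphere satisfies (2), then $|M|>\frac14e^{d/(8\lambda^2)}$.*

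**Proof.** For a unit vector $y$, we have $\Pr(|y\cdot X|>t)\le2e^{-dt^2/2}$. If the asserted bound failed, the median of $\max_{y\in M}|y\cdot X|$ would be at most $1/(2\lambda)$. Consider the norm

$$\|z\|=\max_{y\in M}|y\cdot z|+\|z\|_2/(4\lambda).$$

Then $\operatorname{Med}\|X\|\le3/(4\lambda)$, while $\|y\|\ge1$ on $M$. This contradicts (2). □

## 4 Discussion

For distances in arbitrary norms, Jensen's inequality for the median can be recovered up to any fixed factor $\lambda>1$, for every distribution and by an affine equivariant procedure. The worst-case cost is $\exp(\Theta(\sqrt d))$ points. By Theorem 3.1 a) and c), polynomially many points suffice for $\lambda$ of order $\sqrt{d/\log d}$, and do not suffice for $\lambda=o(\sqrt d/\log d)$.

The result for lower quantiles has a direct meaning under contamination. Suppose a fraction $\varepsilon$ of the population lies in an unknown ball of an unknown norm, and the rest is arbitrary. Then one of the constructed points lies in the concentric ball with $\lambda$ times the radius.

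Two questions are not settled here. The first is whether the factor $\sqrt{\log\lambda}$ in Theorem 3.1 c) is necessary. The second is whether $\exp(d^{1/2+o(1)})$ points suffice for the exact inequality (1) for all convex functions.

Averages of few observations cannot answer the second question. Consider a distribution without atoms on the curve $(t,t^2,\dots,t^d)$. For $k\le d/2$, the polynomial $\prod_{i\le k}(t-t_i)^2$ defines an affine function that is positive almost surely and vanishes at every weighted average of the $k$ corresponding points. Any finite set of such averages is therefore missed by a closed convex set of probability close to one.
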